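# A Sharp Threshold for Bundle Certificates on Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a bundle of subgradients can certify near-optimality of a geodesically convex function on a ball in a Hadamard manifold of curvature at least $-1$. Accuracy is measured against the minimum of the cutting-plane model. The convex bundle method of Bergmann, Herzog and Jasa avoids this non-convex model by transporting the subgradients to one tangent space and charging each a curvature remainder. We show that a tightened version of this relaxation loses at most the largest remainder $\bar r$, and needs at most $n+1$ cuts in dimension $n$.

On $n$-dimensional hyperbolic space this is optimal in the worst case over bundles. Fix the radius and any $0<\theta<1$. A loss of $\theta\bar r$ is NP-hard to achieve when $n$ is part of the input, and it admits no short certificates unless NP = coNP. For $n\ge4$ it can require keeping $(\theta(2-\theta))^{-(n-3)/2}$ cuts, even with aggregation by convex combinations. Analogous bounds hold on positive definite matrices for $\theta<1/4$. On balls in an open hemisphere, in contrast, $n+1$ cuts lose nothing.

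## 1 Introduction

Bundle methods store function values and subgradients, and they use them both to move and to prove that further movement is pointless. We are concerned with the second task for the problem

$$\text{Minimize } f(x),\qquad x\in D, \tag{1.1}$$

where $D$ is a closed ball in a Riemannian manifold $\mathcal M$ and $f$ is geodesically convex. Each stored subgradient gives a minorant of $f$, called a cut. The maximum of the cuts is the cutting-plane model, and its minimum bounds the optimal value from below.

In $\mathbb R^n$ the cuts are affine, so this bound is the value of a convex program. Its multipliers form a short accuracy certificate [16]. The bound is preserved by $n+1$ of the cuts, and also by a single convex combination of them, which is the idea behind aggregation [14].

On a curved manifold the cuts are in general not convex. The proximal bundle algorithm of [13] therefore works with a model on a tangent space. Bergmann, Herzog and Jasa [4] transport the subgradients to the current serious iterate and add a curvature remainder to each linearization error. They prove that this gives an inner approximation of the $\varepsilon$-subdifferential. Among their open directions are the elimination of subgradients from the bundle and the role of the diameter, which enters the remainder. Díaz, Grimmer and McPherson [11] obtain convergence rates on Hadamard manifolds from three shifted cuts that are valid near the iterate.

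On the side of lower bounds, Criscitiello and Boumal [9] show that a single cut is pointwise sharp. They also show that the subgradient inequalities do not characterize convex interpolation for three points. Criscitiello [7] and Wu et al. [18] recently determined the dimension-free deterministic oracle complexity on hyperbolic space. These results place no limit on computation or memory. They leave open whether a method that treats its cuts jointly could avoid most of the remainder at a reasonable cost.

### Contributions

We show that on hyperbolic space it cannot, and that the remainder marks the exact point at which the problem becomes intractable. The lower bounds apply to every rule that is correct for all convex functions matching the data. The rule need not use parallel transport, or even the model.

The mechanism is as follows. Take two cuts with opposite unit subgradients, at a small distance $h$ on either side of the center. On the hyperplane between them, their linear parts vanish and the concave function $-h\|v\|\coth\|v\|$ remains, up to higher order. Tilting the subgradients by vectors of order $h$ turns minimization of the model into norm maximization over a polytope. The main work is to realize these data by convex functions that attain the full depth of the concavity.

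Our results are the following.

- On Hadamard manifolds of curvature at least $-1$, a convex program has loss at most $\bar r$ (Theorem 3.3). The remainder of [4] gives loss at most $5\bar r$.
- On hyperbolic space, loss $\theta\bar r$ with fixed $0<\theta<1$ requires exponentially many cuts (Theorem 5.1), and exponentially many suffice (Theorem 6.1).
- On hyperbolic spaces of growing dimension, the same loss is NP-hard to achieve (Theorem 5.2). In particular, minimizing the model over a ball is NP-hard.
- Both lower bounds have versions on positive definite matrices for $\theta<1/4$ (Corollary 6.2). Compression is lossless on balls in an open hemisphere (Proposition 6.3).

These are worst-case statements about bundles. We do not claim that the algorithm of [4] generates the hard bundles. Nor do they obstruct minimizing $f$ with freely chosen queries, for which an ellipsoid method exists in constant curvature [10].

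### Organization

Section 2 defines bundles and the loss of a certificate. Section 3 proves the upper bound. Section 4 constructs the hard bundles, and Section 5 derives the lower bounds. Section 6 treats three particular manifolds, and Section 7 lists open questions. Appendix A contains the hardness result for polytopes that we use.

## 2 Preliminaries

We write $\mathrm P_{p\leftarrow q}$ for parallel transport along the geodesic from $q$ to $p$. Convexity on a manifold always means geodesic convexity. Let

$$\varrho(t):=t\coth t-1=\sum_{k\ge1}\frac{2t^2}{t^2+k^2\pi^2},\qquad \varrho(0):=0 .$$

The series shows that $\varrho(t)/t^2$ is decreasing. The function $\varrho(t)/t$ is increasing, since its derivative is $t^{-2}-\sinh^{-2}t$.

We use the following standard facts; see [5, 15] for the first three.

- **(F1)** On a Hadamard manifold, $\log_q$ is 1-Lipschitz, and the distance to a nonempty closed convex set is convex.
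- **(F2)** If moreover the curvature is at least $-1$, the Hessian of $\frac12\operatorname{dist}^2(\cdot,x)$ at $y$ has eigenvalues in $[1,\,1+\varrho(\operatorname{dist}(y,x))]$.
- **(F3)** In hyperbolic space, each half-space $\{x:\langle X,\log_qx\rangle\le0\}$ is convex.
- **(F4)** Given finitely many affine functions $a_j$ on a compact convex set $Q\subset\mathbb R^n$, some $n+1$ or fewer of them have the same value of $\min_Q\max_ja_j$.

Fact (F4) is Helly's theorem applied to the sets $\{v\in Q:a_j(v)<\min_Q\max_ia_i\}$.

Fix $p\in\mathcal M$ and $R>0$, and let $D$ be the closed ball of radius $R$ about $p$.

**Definition 2.1.** A *bundle* $\mathcal B$ is a finite family of triples $(q_j,f_j,X_j)$, $j=0,1,\dots$, with $q_j\in D$ and $q_0=p$, such that some convex $f\colon D\to\mathbb R$ satisfies $f(q_j)=f_j$ and $X_j\in\partial f(q_j)$ for all $j$. Any such $f$ *realizes* $\mathcal B$. The sub-bundle $\mathcal B_I$ consists of the triples with indices in $I\cup\{0\}$.

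The cuts, the model and its gap are

$$\ell_j(x):=f_j+\langle X_j,\log_{q_j}x\rangle,\qquad \varphi:=\max_j\ell_j,\qquad \operatorname{gap}(\mathcal B):=f_0-\min_D\varphi .$$

**Definition 2.2.** A number $\varepsilon$ is *valid* for $\mathcal B$ if every realization satisfies $f\ge f_0-\varepsilon$ on $D$, that is, $0\in\partial_\varepsilon f(p)$. The *loss* of a valid number is $\varepsilon-\operatorname{gap}(\mathcal B)$.

Every realization lies above $\varphi$, so $\operatorname{gap}(\mathcal B)$ is valid. Any number above a valid one is valid. A number that is valid for a sub-bundle is valid for the bundle.

## 3 Approximation of the Model

Until Section 6.3 we work under the following assumption, in which the constant $-1$ is a normalization of the metric.

**Assumption 3.1.** $\mathcal M$ is a finite-dimensional Hadamard manifold with sectional curvature at least $-1$.

Put $w_j:=\log_pq_j$ and $Y_j:=\mathrm P_{p\leftarrow q_j}X_j$. The linearization errors are $e_j:=f_0-\ell_j(p)=f_0-f_j+\langle Y_j,w_j\rangle$. With $\varrho_j:=\varrho(R+\|w_j\|)$, define

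$$r_j:=\varrho_j\|Y_j\|\,\|w_j\|,\qquad \bar r:=\max_jr_j,\qquad \hat r_j:=\tfrac12\big(r_j+\varrho_j\langle Y_j,w_j\rangle\big)\in[0,r_j].$$

Here $r_j$ is the remainder of [4], with the diameter $2R$ replaced by $R+\|w_j\|$. The first lemma is an integral form of the Hessian argument in [1] and [4].

**Lemma 3.2.** For every $j$ and $v\in T_p\mathcal M$ there is a symmetric operator $A$ with eigenvalues in $[0,\varrho(\|v\|+\|w_j\|)]$ such that

$$\ell_j(\exp_pv)=\ell_j(p)+\langle Y_j,v\rangle-\langle Y_j,Aw_j\rangle .$$

*Proof.* Let $x=\exp_pv$ and $\gamma(s)=\exp_p(sw_j)$. Let $H_s$ be the Hessian of $\frac12\operatorname{dist}^2(\cdot,x)$ at $\gamma(s)$, transported to $p$. The gradient of this function at $y$ is $-\log_yx$, so

$$\frac{\mathrm d}{\mathrm ds}\,\mathrm P_{p\leftarrow\gamma(s)}\log_{\gamma(s)}x=-H_sw_j .$$

Hence $\mathrm P_{p\leftarrow q_j}\log_{q_j}x=v-w_j-Aw_j$ with $A=\int_0^1(H_s-\mathrm{id})\,\mathrm ds$. The eigenvalue bounds follow from (F2). Taking the inner product with $Y_j$ gives the claim. ∎

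Let $\Delta$ be the probability simplex on the index set, and consider the convex program

$$\hat\varepsilon:=\min_{\lambda\in\Delta}\Big\{\sum_j\lambda_j(e_j+\hat r_j)+R\,\Big\|\sum_j\lambda_jY_j\Big\|\Big\}. \tag{3.1}$$

**Theorem 3.3.** Every bundle satisfies

$$\operatorname{gap}(\mathcal B)\le\hat\varepsilon\le\operatorname{gap}(\mathcal B)+\bar r .$$

The number $\hat\varepsilon$ is valid for a sub-bundle $\mathcal B_I$ with $|I|\le\dim\mathcal M+1$. Moreover, a minimizer $\lambda$ of (3.1) satisfies $\sum_j\lambda_j\ell_j\ge f_0-\hat\varepsilon$ on $D$.

*Proof.* Let $\|v\|\le R$. The operator in Lemma 3.2 satisfies $\|A-\frac12\varrho_j\,\mathrm{id}\|\le\frac12\varrho_j$. Therefore $\hat r_j-r_j\le\langle Y_j,Aw_j\rangle\le\hat r_j$. For the affine function $a_j(v):=f_0-e_j-\hat r_j+\langle Y_j,v\rangle$ this means

$$a_j(v)\le\ell_j(\exp_pv)\le a_j(v)+r_j . \tag{3.2}$$

By the minimax theorem,

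$$\min_{\|v\|\le R}\max_ja_j(v)=\max_{\lambda\in\Delta}\min_{\|v\|\le R}\sum_j\lambda_ja_j(v)=f_0-\hat\varepsilon .$$

Together with (3.2), this proves the two inequalities and the last assertion. The sub-bundle is supplied by (F4). ∎

**Remark 3.4.** Let $R$ and the data $f_j,w_j,Y_j$ be rational. Solving (3.1) with the ellipsoid method gives a valid number of loss at most $\bar r+\xi$, in time polynomial in the input length and $\log(1/\xi)$.

The remainder used in [4] is $\varrho(2R)\|Y_j\|\|w_j\|$. It lies between $r_j$ and $4r_j$, because $\varrho(2R)\le4\varrho(R)$. Substituting it for $\hat r_j$ in (3.1) therefore gives a valid number of loss at most $5\bar r$.

## 4 Construction of Hard Bundles

**Assumption 4.1.** In addition to Assumption 3.1, $p$ lies on a complete totally geodesic submanifold $\mathcal N$ of dimension $n\ge3$ and constant curvature $-\alpha^2$, where $0<\alpha\le1$.

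From now on we write

$$\varrho:=\varrho(R),\qquad \theta_*:=\frac{\varrho(\alpha R)}{\varrho(R)}\in[\alpha^2,1].$$

The main case is hyperbolic space, where $\mathcal N=\mathcal M$ and $\theta_*=1$.

Choose a two-dimensional subspace $E\subset T_p\mathcal N$ with an orthonormal basis. Let $V:=E^\perp\subset T_p\mathcal M$ and $V_0:=V\cap T_p\mathcal N$, and fix a unit vector $a\in V_0$. Given $b_1,\dots,b_m\in V$ with $m\ge2$, define unit vectors in $E$ by

$$\nu_j:=\Big(\frac{1-\sigma_j^2}{1+\sigma_j^2},\ \frac{2\sigma_j}{1+\sigma_j^2}\Big),\qquad \sigma_j:=\frac{j-1}{m-1},\qquad j=1,\dots,m .$$

Set $\nu_{m+j}:=-\nu_j$ and $b_{m+j}:=b_j$. The $2m$ vectors $\nu_j$ are distinct, and $\nu_1,\nu_m$ are orthonormal. For $\gamma>0$ and $0<h\le R/2$, consider the data

$$\begin{aligned}
q_0&=p, & f_0&=-\gamma h^3, & Y_0&=-a,\\
q_j&=\exp_p(h\nu_j), & f_j&=0, & Y_j&=\nu_j+hb_j\qquad(1\le j\le2m).
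\end{aligned}\tag{4.1}$$

Note that $\ell_j(p)=-h$ for $j\ge1$.

Let $z=\exp_p(tu)$, with $t\ge0$ and a unit vector $u\in V_0$. All $q_j$ with $j\ge1$ have the same distance $d>t$ from $z$, and

$$\cosh\alpha d=\cosh\alpha t\,\cosh\alpha h,\qquad
\ell_j(z)=\frac{d}{\sinh\alpha d}\Big(h\langle b_j,u\rangle\sinh\alpha t-\sinh\alpha h\,\cosh\alpha t\Big). \tag{4.2}$$

To check this for $\alpha=1$, use the hyperboloid model of $\mathcal N$. There

$$q_j=\cosh h\;p+\sinh h\;\nu_j,\qquad z=\cosh t\;p+\sinh t\;u,\qquad \log_{q_j}z=\frac d{\sinh d}(z-\cosh d\;q_j).$$

The part of $X_j$ tangent to $\mathcal N$ is $\sinh h\;p+\cosh h\;\nu_j+hb_j^0$, where $b_j^0$ is the projection of $b_j$ onto $V_0$. Lorentz products of these vectors give (4.2). The general case follows by rescaling.

The next lemma produces convex functions that match the data. Adding a distance to a point and distances to half-spaces is a device of Criscitiello and Boumal [9], developed further in [7]. Placing the possible minimizers in an orthogonal subspace, so that they are equidistant from the samples, also follows [9].

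**Lemma 4.2.** Let $z,t,d$ be as above, and put $\mu:=\gamma h^3/(d-t)$. Suppose that $\mu\le1$ and

$$\ell_j(z)\le-\mu d=f_0-\mu t\qquad\text{for all }j\in I\cup\{0\}. \tag{4.3}$$

Then the triples (4.1) with indices in $I\cup\{0\}$ are realized by a convex function $f\colon\mathcal M\to\mathbb R$ with unique minimizer $z$ and $f(z)=f_0-\mu t$. Its Lipschitz constant is at most $2\mu+\max_j\|X_j\|$.

*Proof.* Throughout, $j\in I\cup\{0\}$. By the choice of $\mu$,

$$f_j=\mu\big(\operatorname{dist}(q_j,z)-d\big). \tag{4.4}$$

Let $Z_j$ be the gradient of $\operatorname{dist}(\cdot,z)$ at $q_j$, with $Z_0:=0$ if $z=p$. Put $W_j:=X_j-\mu Z_j$ and

$$K:=\{x\in\mathcal N:\langle W_j,\log_{q_j}x\rangle\le0\text{ for all }j\in I\cup\{0\}\}.$$

This set is closed, and it is convex by (F3) applied in $\mathcal N$. It contains $z$, because (4.4) and (4.3) give

$$\langle W_j,\log_{q_j}z\rangle=\ell_j(z)-f_j+\mu\operatorname{dist}(q_j,z)=\ell_j(z)+\mu d\le0 .$$

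We claim that $K$ also contains every $y\in\exp_pE$ with $\operatorname{dist}(p,y)\le h$, and hence every $q_j$. For $j=0$ we have $W_0\in V_0$ and $\log_py\in E$, so the inner product vanishes.

For $j\ge1$, the vector $\log_{q_j}y$ is tangent to the totally geodesic plane $\exp_pE$. Let $U_j$ be the gradient of $\operatorname{dist}(\cdot,p)$ at $q_j$. Parallel transport along the plane preserves its normal spaces, so the component of $X_j$ tangent to the plane is $U_j$. On the plane, $\operatorname{dist}(\cdot,z)$ is an increasing function of $\operatorname{dist}(\cdot,p)$. The tangential component of $Z_j$ is therefore $c'U_j$ with $0\le c'\le1$. By convexity of $\operatorname{dist}(\cdot,p)$,

$$\langle W_j,\log_{q_j}y\rangle=(1-\mu c')\langle U_j,\log_{q_j}y\rangle\le(1-\mu c')\big(\operatorname{dist}(p,y)-h\big)\le0 .$$

This proves the claim.

With $\Lambda:=\max_j\|W_j\|$, define

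$$f(x):=\mu\big(\operatorname{dist}(x,z)-d\big)+\Lambda\operatorname{dist}(x,K).$$

This function is convex by (F1), and it has the stated minimizer, minimum and Lipschitz constant. By (4.4) it satisfies $f(q_j)=f_j$. For $x\in\mathcal M$ and $y\in K$, (F1) gives

$$\langle W_j,\log_{q_j}x\rangle\le\langle W_j,\log_{q_j}x-\log_{q_j}y\rangle\le\Lambda\operatorname{dist}(x,y).$$

Thus $W_j$ is a subgradient of $\Lambda\operatorname{dist}(\cdot,K)$ at $q_j$, and $X_j=\mu Z_j+W_j\in\partial f(q_j)$. ∎

We can now express what the bundle certifies in terms of the vectors $b_j$.

**Proposition 4.3.** Let $0<\theta<\theta'<\theta_*$. There are positive rational numbers $\gamma,\tau,c$, depending only on $R,\alpha,\theta,\theta'$, with the following property. If $\beta\ge1$, $\max_j\|b_j\|\le\beta$ and $0<h\le c/\beta$, then (4.1) is a bundle $\mathcal B$, and:

1. If $\max_j\langle b_j,v\rangle\ge(\varrho/R)\|v\|$ for all $v\in V$, then $\operatorname{gap}(\mathcal B)+\theta\bar r<\tau h$.
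2. Let $u\in V_0$ be a unit vector and
$$S:=\{b\in V:|\langle b,u\rangle|\le(\theta_*-\theta')\varrho/R\}.$$
Then $\tau h$ is not valid for $\mathcal B_I$, where $I=\{j\ge1:b_j\in S\}$. Moreover, there is a point $z\in D$ with $\ell(z)<f_0-\tau h$ both for $\ell=\ell_0$ and for every convex combination $\ell=\sum_{j\ge1}\lambda_j\ell_j$ with $\sum_{j\ge1}\lambda_jb_j\in S$.

*Proof.* Choose rational $\tau$ and $\gamma$ such that $\kappa:=2\gamma R\tanh(\alpha R)/\alpha$ satisfies

$$1+\theta\varrho<\tau<\kappa<1+\theta'\varrho . \tag{4.5}$$

The constants in $O(\cdot)$ below depend only on $R,\alpha,\gamma$. We take $c$ small enough for each strict inequality in (4.5) to absorb the error terms.

For $t=0$ we have $d=h$ and $\mu=\gamma h^2\le1$, and (4.3) holds for all indices. By Lemma 4.2, the data form a bundle. For $j\ge1$ we have $\|Y_j\|=1+O(h\beta)$, so $\bar r=h(\varrho+O(h\beta))$.

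*Item 1.* Put $s:=\varrho/R$. Let $\|v\|\le R$, and write $v=v_E+v_V$ with $v_E\in E$ and $v_V\in V$. Since $\varrho(t)/t$ is increasing, $\varrho(\|v\|+h)\le s\|v\|+O(h)$. Lemma 3.2 then gives, for $j\ge1$,

$$\ell_j(\exp_pv)\ge\langle\nu_j,v_E\rangle+h\langle b_j,v_V\rangle-h\big(1+s\|v\|+O(h\beta)\big). \tag{4.6}$$

Suppose first that $\|v_E\|\ge2hR(\beta+s)$. One of $\pm\nu_1,\pm\nu_m$ has inner product at least $hR(\beta+s)$ with $v_E$. For that index, the first two terms of (4.6) sum to at least $hsR$.

Otherwise $\|v_V\|\ge\|v\|-O(h\beta)$. Choose $j\le m$ with $\langle b_j,v_V\rangle\ge s\|v_V\|$, and replace $j$ by $m+j$ if $\langle\nu_j,v_E\rangle<0$. The first two terms now sum to at least $h(s\|v\|-O(h\beta))$.

In both cases $\varphi(\exp_pv)\ge-h(1+O(h\beta))$. Since $f_0<0$,

$$\operatorname{gap}(\mathcal B)+\theta\bar r\le h\big(1+\theta\varrho+O(h\beta)\big)<\tau h .$$

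*Item 2.* Take $t:=R-h$. The first identity in (4.2) gives $d-t=\frac12\alpha h^2\coth(\alpha R)\,(1+O(h))$. Hence $\mu=O(h)$ and

$$\mu t=h(\kappa+O(h)),\qquad \mu d=h(\kappa+O(h)). \tag{4.7}$$

The set $S$ is unchanged if $u$ is replaced by $-u$, so we may assume $\langle a,u\rangle\ge0$. Define

$$\tilde u:=\frac{u+2\mu a}{\|u+2\mu a\|},\qquad z:=\exp_p(t\tilde u).$$

The denominator lies in $[1,2]$. Thus $\langle a,\tilde u\rangle\ge\mu$, which gives $\ell_0(z)\le f_0-\mu t$.

Let $\ell=\sum_{j\ge1}\lambda_j\ell_j$ be a convex combination with $b:=\sum_{j\ge1}\lambda_jb_j\in S$. Then

$$|\langle b,\tilde u\rangle|\le(\theta_*-\theta')\varrho/R+2\mu\beta .$$

Formula (4.2) is affine in $b_j$, and $\alpha R\coth\alpha R=1+\theta_*\varrho$. Therefore

$$\ell(z)\le h\big((\theta_*-\theta')\varrho-1-\theta_*\varrho+O(h\beta)\big)=-h\big(1+\theta'\varrho-O(h\beta)\big)\le-\mu d=f_0-\mu t,$$

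where the last inequality uses (4.5) and (4.7). The same two relations give $\mu t>\tau h$, which proves the assertion about $z$.

In particular, (4.3) holds for all $j\in I\cup\{0\}$. Lemma 4.2 gives a realization of $\mathcal B_I$ with $f(z)=f_0-\mu t<f_0-\tau h$. So $\tau h$ is not valid for $\mathcal B_I$. ∎

**Remark 4.4.** For small $c$, every function used in this proof is convex and 2-Lipschitz on all of $\mathcal M$, with a unique minimizer in the interior of $D$. The lower bounds below therefore persist if these properties are known in advance.

## 5 Lower Bounds

The first bound concerns the number of cuts that must be kept. It does not rely on any complexity-theoretic hypothesis.

**Theorem 5.1.** Let Assumption 4.1 hold with $n\ge4$, and let $0<\theta<\theta_*$. Let $k$ be a positive integer with

$$k<\big(1-(\theta_*-\theta)^2\big)^{-(n-3)/2}.$$

There is a bundle $\mathcal B$ such that, for $\varepsilon:=\operatorname{gap}(\mathcal B)+\theta\bar r$:

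1. $\varepsilon$ is not valid for any $\mathcal B_I$ with $|I|\le k$.
2. For any $k$ convex combinations $\bar\ell_1,\dots,\bar\ell_k$ of the cuts, $\min_D\max\{\ell_0,\bar\ell_1,\dots,\bar\ell_k\}<f_0-\varepsilon$.

*Proof.* Choose $\sigma\in(0,\theta_*-\theta)$ with $k(1-\sigma^2)^{(n-3)/2}<1$, and then choose $\theta'\in(\theta,\theta_*-\sigma)$. Put

$$\beta_0:=\frac{(\theta_*-\theta')\varrho}{\sigma R}>\frac{\varrho}{R}.$$

Let $b_1,\dots,b_m$ be a finite subset of the sphere of radius $\beta_0$ in $V$, dense enough that the hypothesis of Proposition 4.3, item 1, holds. The resulting bundle satisfies $\varepsilon<\tau h$.

Let $u$ be uniformly distributed on the unit sphere of $V_0$, which has dimension $n-3$. For $b\in V$ with $\|b\|\le\beta_0$,

$$\Pr\big[|\langle b,u\rangle|>\sigma\beta_0\big]\le\frac{\int_\sigma^1(1-x^2)^{(n-5)/2}\,\mathrm dx}{\int_0^1(1-x^2)^{(n-5)/2}\,\mathrm dx}\le(1-\sigma^2)^{(n-3)/2}.$$

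For the last step, substitute $x^2=\sigma^2+(1-\sigma^2)y^2$. Then $1-x^2=(1-\sigma^2)(1-y^2)$, and $\mathrm dx\le(1-\sigma^2)\,\mathrm dy$ because $y\le x$.

By the union bound, any $k$ vectors of norm at most $\beta_0$ lie in the set $S$ of Proposition 4.3 for some $u$. Applying this to $b_j$, $j\in I\setminus\{0\}$, proves item 1.

For item 2, write each $\bar\ell_i$ as a convex combination of $\ell_0$ and a convex combination $\sum_{j\ge1}\lambda_j^i\ell_j$. Apply the same observation to the $k$ vectors $\sum_{j\ge1}\lambda_j^ib_j$, and evaluate at the point $z$ of Proposition 4.3. ∎

We turn to computation. Let $\mathcal M_n$, $n\ge3$, be manifolds satisfying Assumption 4.1 with a common $\alpha$ and $\dim\mathcal N=n$, and suppose that $\dim\mathcal M_n$ is a polynomial in $n$. Fix an orthonormal basis of $T_p\mathcal M_n$ whose first $n$ vectors span $T_p\mathcal N$. An input consists of $n$, rational values $f_j$, and rational coordinates of the vectors $w_j,Y_j$ of a bundle.

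**Theorem 5.2.** Fix $R>0$ and $0<\theta<\theta_*$. There is a polynomial-time map from 3-SAT formulas to pairs of a bundle $\mathcal B$ and a rational number $\varepsilon$, such that:

- if the formula is unsatisfiable, then $\operatorname{gap}(\mathcal B)+\theta\bar r<\varepsilon$;
- if the formula is satisfiable, then $\varepsilon$ is not valid for $\mathcal B$.

Consequently:

1. Unless P = NP, no polynomial-time algorithm returns, for every bundle, a valid number of loss at most $\theta\bar r$.
2. Unless NP = coNP, no polynomial-time verifier accepts only valid numbers and, for every bundle, accepts some number of loss at most $\theta\bar r$, with the number and its certificate of polynomial length.
3. Computing $\min_D\varphi$ is NP-hard.

*Proof.* Fix $\theta'\in(\theta,\theta_*)$. Apply Lemma A.1 with $s_1=(\theta_*-\theta')\varrho/R$ and $s_2=2\varrho/R$. It yields rational vectors in some $\mathbb R^{n'}$. Take $n=n'+2$, let the first two basis vectors span $E$, identify $V_0$ with $\mathbb R^{n'}$, and let $a$ be the third basis vector.

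To these vectors append $\pm\lceil s_2\rceil\dim\mathcal M_n$ times each basis vector orthogonal to $T_p\mathcal N$. Call the resulting list $b_1,\dots,b_m$. Let $\beta\ge1$ be an integer of polynomial length that bounds their norms. Output the bundle (4.1) with $h=c/\beta$, and $\varepsilon=\tau h$. All entries are rational and computable in polynomial time.

Suppose that the formula is unsatisfiable. Write $v\in V$ as $v_0+v_1$ with $v_0\in V_0$ and $v_1\perp T_p\mathcal N$. Then

$$\max_j\langle b_j,v\rangle\ge s_2\max\{\|v_0\|,\|v_1\|\}\ge(\varrho/R)\|v\|,$$

so item 1 of Proposition 4.3 applies.

Suppose that the formula is satisfiable. Lemma A.1 gives a unit vector $u\in V_0$ for which its vectors lie in $S$. The appended vectors are orthogonal to $u$, so they lie in $S$ too. Item 2 of Proposition 4.3 shows that $\varepsilon$ is not valid for the whole bundle.

A valid number of loss at most $\theta\bar r$ is thus below $\varepsilon$ in the unsatisfiable case. In the satisfiable case, every valid number is above $\varepsilon$. An algorithm as in item 1 would therefore decide 3-SAT, and a verifier as in item 2 would give short proofs of unsatisfiability. Item 3 follows because $\operatorname{gap}(\mathcal B)$ is valid and has loss zero. ∎

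## 6 Examples

### 6.1 Hyperbolic Space

On the hyperbolic space $\mathcal H^n$ of curvature $-1$ we have $\theta_*=1$. Remark 3.4 and Theorem 5.2 therefore locate the computational threshold exactly at $\bar r$.

The number of cuts jumps at the same point. For fixed $R$, let $k_n(\theta)$ be the least $k$ such that every bundle $\mathcal B$ on $\mathcal H^n$ has a sub-bundle $\mathcal B_I$ with $|I|\le k$ for which $\operatorname{gap}(\mathcal B)+\theta\bar r$ is valid. Here $\bar r$ refers to $\mathcal B$.

**Theorem 6.1.** For $\theta\ge1$ we have $k_n(\theta)\le n+1$. For $n\ge4$ and $0<\theta<1$,

$$\big(\theta(2-\theta)\big)^{-(n-3)/2}\le k_n(\theta)\le(n+1)\big(1+C_R\,\theta^{-1/2}\big)^n,$$

where $C_R$ depends only on $R$. In particular, $k_n(0)=\infty$ for $n\ge4$.

*Proof.* The first assertion is Theorem 3.3. The lower bound is Theorem 5.1, and letting $\theta\to0$ gives the last assertion.

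For the upper bound, let $\Phi(w,v):=\mathrm P_{p\leftarrow q}\log_q(\exp_pv)$ with $q=\exp_pw$. This map is smooth, and $\Phi(0,v)=v$. By compactness there is $C>0$ with

$$\|\partial_v^2\Phi(w,v)[\xi,\xi]\|\le C\|w\|\,\|\xi\|^2\qquad\text{for }\|v\|,\|w\|\le R .$$

The vectors $w,v,\xi$ lie in a three-dimensional subspace, whose exponential image is a totally geodesic copy of $\mathcal H^3$. Hence $C$ can be chosen independently of $n$.

It follows that $F_j(v):=\ell_j(\exp_pv)=f_j+\langle Y_j,\Phi(w_j,v)\rangle$ has Hessian of norm at most $C\bar r/\varrho$ on $\{\|v\|\le R\}$. Put $\eta:=\sqrt{\theta\varrho/C}$. Cover this ball by at most $(1+2R/\eta)^n$ balls of radius $\eta$ centered in it.

Let $Q$ be the intersection of one small ball with the large one. On $Q$, each $F_j$ differs by at most $\theta\bar r/2$ from its linearization at the center of the small ball. Apply (F4) to these linearizations. We obtain at most $n+1$ indices whose functions $F_j$ have maximum at least $\min_D\varphi-\theta\bar r$ on $Q$. The union of these index sets over all $Q$ is the required $I$. ∎

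### 6.2 Symmetric Positive Definite Matrices

Let $\mathcal P(n+1)$ be the manifold of positive definite matrices of size $n+1$, with the affine-invariant metric. Its curvature lies in $[-\frac12,0]$; see [4, Section 6]. It contains a totally geodesic hyperbolic space of dimension $n$ and curvature $-\frac18$ [8, Appendix J], and by homogeneity one passes through each point.

Multiply the metric by $\frac12$. Then Assumption 4.1 holds with $\alpha=\frac12$, so $\theta_*\ge\frac14$. Section 5 yields the following.

**Corollary 6.2.** On $\mathcal P(n+1)$ with this normalization, fix $R>0$ and $0<\theta<\frac14$. The conclusions of Theorem 5.2 hold. For $n\ge4$, guaranteeing loss $\theta\bar r$ requires keeping at least $\big(1-(\frac14-\theta)^2\big)^{-(n-3)/2}$ cuts in the worst case.

### 6.3 The Sphere

The sign of the curvature matters. The definitions of Section 2 also make sense on the unit sphere $\mathcal S^n$ when $R<\pi/2$.

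**Proposition 6.3.** On $\mathcal S^n$ with $R<\pi/2$, every bundle has a sub-bundle $\mathcal B_I$ with $|I|\le n+1$ and the same gap.

*Proof.* Let $\varphi_*:=\min_D\varphi$. Then $\varphi_*\le\varphi(q_j)=f_j$ for every $j$. Put $g(d):=\sin d/d$. In $\mathbb R^{n+1}$ we have $\ell_j(x)=f_j+\langle X_j,x\rangle/g(\operatorname{dist}(q_j,x))$. Thus $C_j:=\{x\in D:\ell_j(x)<\varphi_*\}$ is the subset of $D$ on which

$$G(x):=\langle X_j,x\rangle+(f_j-\varphi_*)\,g(\operatorname{dist}(q_j,x))$$

is negative.

The operator $G\mapsto\operatorname{Hess}G+G\,\mathrm{id}$ annihilates the linear term. Applied to $g(\operatorname{dist}(q_j,\cdot))$ at distance $d\in(0,\pi)$, it gives the eigenvalues

$$g''+g=\frac{2(\sin d-d\cos d)}{d^3}\ge0,\qquad g'\cot d+g=\frac{d-\sin d\cos d}{d^2\sin d}\ge0 .$$

So $G''+G\ge0$ along every unit-speed geodesic segment in $D$. Such a segment has length $L<\pi$, and hence

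$$G(t)\sin L\le G(0)\sin(L-t)+G(L)\sin t .$$

This shows that $C_j$ is convex. The sets $C_j$ have empty intersection. After gnomonic projection, Helly's theorem selects at most $n+1$ of them with empty intersection. ∎

## 7 Conclusion

On hyperbolic space, the largest curvature remainder is the exact worst-case accuracy to which the bound of the cutting-plane model can be certified cheaply. A convex program and $n+1$ cuts attain it. Any fixed improvement requires exponentially many cuts and is NP-hard. The remainder of [4] is within a factor of five of this threshold.

Our upper bound is relative to the model. We do not claim that the smallest valid number, which may be below $\operatorname{gap}(\mathcal B)$, can be approximated equally well. On positive definite matrices we have only placed the threshold between $\bar r/4$ and $\bar r$. The exact exponential growth rate of $k_n(\theta)$ is also open.

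## Appendix A Norm Maximization over Polytopes

Brieden [6] showed, building on Bellare and Rogaway [3], that the largest Euclidean norm in a symmetric polytope is hard to approximate within any constant. We claim no novelty for the following gap version, and derive it for completeness.

We use the hardness of label cover, which follows from [2, 17]; see [12] for the regularity. For each $\eta\in(0,1)$ there are finite alphabets $A,B$ and a polynomial-time map from 3-SAT formulas to the following data:

- a bipartite graph with vertex classes $U,U'$, in which all vertices of $U'$ have the same positive degree;
- a map $\pi_{ii'}\colon A\to B$ for each edge $ii'$.

A labeling assigns elements of $A$ to $U$ and elements of $B$ to $U'$. It satisfies the edge $ii'$ if $\pi_{ii'}$ sends the label of $i$ to that of $i'$. For a satisfiable formula, some labeling satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\eta$ of the edges.

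**Lemma A.1.** Fix $0<s_1<s_2$. There is a polynomial-time map from 3-SAT formulas to lists of at least two vectors $b_j\in\mathbb Q^{n'}$, such that:

- if the formula is satisfiable, some unit vector $u$ has $|\langle b_j,u\rangle|\le s_1$ for all $j$;
- otherwise, $\max_j\langle b_j,v\rangle\ge s_2\|v\|$ for all $v$.

*Proof.* Fix rational numbers $0<s\le s_1/2$ and $0<\eta\le s^2/(3s_2^2)$, and take the label cover instance for $\eta$. Put $\delta:=\eta/|U|$. Let $Q$ be the set of $(x,y)\in\mathbb R^{U\times A}\times\mathbb R^{U'\times B}$ with

$$\|x_i\|_1\le\delta,\qquad\|y_{i'}\|_1\le1,\qquad\Big|y_{i',l}-\delta^{-1}\sum_{k\in\pi_{ii'}^{-1}(l)}x_{i,k}\Big|\le\eta$$

for all vertices $i,i'$, all edges $ii'$ and all $l\in B$. The alphabets are fixed. So $Q$ is a bounded symmetric polytope given by polynomially many rational inequalities $\langle c_j,\cdot\rangle\le1$, and $N:=\max_j\langle c_j,\cdot\rangle$ is the norm with unit ball $Q$.

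Suppose that a labeling satisfies every edge. Let $x_i/\delta$ and $y_{i'}$ be the indicator vectors of its labels. This gives a point of $Q$ of Euclidean norm at least $\sqrt{|U'|}$. Hence $N(u)\le|U'|^{-1/2}$ for some unit vector $u$.

Suppose instead that the formula is unsatisfiable, and let $(x,y)\in Q$. Label the vertices independently at random, giving $i$ the label $k$ with probability at least $|x_{i,k}|/\delta$, and $i'$ the label $l$ with probability at least $|y_{i',l}|$. The edge $ii'$ is satisfied with probability at least

$$\sum_l|y_{i',l}|\big(|y_{i',l}|-\eta\big)\ge\|y_{i'}\|^2-\eta .$$

Averaging over the edges and using regularity gives $\|y\|^2\le2\eta|U'|$. Also $\|x\|^2\le|U|\delta^2\le\eta$. Thus $N(v)\ge\|v\|/\sqrt{3\eta|U'|}$ for all $v$.

The vectors $b_j:=s\lceil\sqrt{|U'|}\,\rceil c_j$ have both required properties. ∎
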